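\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bs}{\langle s\rangle}
\allowdisplaybreaks[4]

\begin{document}

\title{An Exact Convex Criterion for Cooperative Memoryless Stabilization of
Nondegenerate Linear Systems with Multiple Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

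\begin{abstract}
We ask when finitely many identical, physically uncoupled linear systems with
multiple input delays can be stabilized together, at a prescribed decay rate, by
a constant gain acting on their current states. Under controllability and a
nondegeneracy assumption, this is possible if and only if a scalar function built
from one copy can be made positive real. That problem is infinite dimensional but
convex. The assumption does not restrict the location of the open-loop poles. It
holds for every controllable single-delay plant with independent inputs whose state
matrix is not a multiple of the identity. For any number of delays, it holds for
almost every plant with $n\geq5$ states and at most $n$ inputs. If, in addition,
there is an undelayed input matrix that is not a linear combination of the delayed
ones, then every decay rate is attainable, however unstable the plant and however
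long the delays. If all delays are positive, an explicit integral inequality limits
the rate for any number of copies. For a chain of $n$ integrators with delay $\tau$,
the supremal rate is asymptotic to $\pi^{2}/(2n\tau)$, about $3.41$ times that of one
chain. The criterion also decides whether some network of such agents reaches
consensus under a memoryless protocol with edge-dependent gains. We give no bound
on the number of copies required.
\end{abstract}

\section{Introduction}

An input delay can be compensated exactly by a controller that stores its past
outputs, as predictor feedback does \cite{artstein,mo}. A constant gain acting on
the current state is much easier to implement, but it can do much less. How much
less is a basic question in the control of time-delay systems.

Consider the linear system with multiple input delays
\begin{equation}
\dot{x}(t)=Ax(t)+\sum_{i=1}^{p}B_{i}u(t-\tau_{i}). \label{sys}
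\end{equation}
Three groups of results on its stabilization by $u(t)=Kx(t)$ are closest to our
subject.

\begin{itemize}
\item[A.] Plants without exponential instability. Truncated predictor feedback
(TPF) \cite{lf,zld} and pseudo-predictor feedback \cite{zhou} tolerate any given
delay. Zhou and Cong \cite{zc} introduced truncated pseudo-predictor feedback
(TPPF) for (\ref{sys}) and used it for the consensus of identical agents. They
assume that $A$ has imaginary spectrum, and they compare the best decay rates of
TPF and TPPF numerically.

\item[B.] Sufficient conditions for unstable plants. Yoon and Lin \cite{yl} allow a
delay inversely proportional to the sum of the unstable poles. Sufficient convex
synthesis conditions for systems with several delays are given in \cite{btp}.

\item[C.] Exact limits in special cases. For single-input, single-delay plants with
real poles, the limits of memoryless feedback are known from multiplicity-induced
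dominancy \cite{bbin}; see also \cite{bb}. The delay margin for consensus of
first-order agents with a common gain is studied in \cite{xzx}.
\end{itemize}

In the multi-agent setting of \cite{zc}, all agents use the same gain, so the
network splits into subsystems of the size of one agent. We remove this
restriction. A team of $N$ copies of (\ref{sys}) may use any constant gain from the
states of its members to their inputs. The agents are not physically coupled, each
has the same delays, and no controller state is added. We determine what such teams
can achieve. To our knowledge this has not been done before. The contributions are
as follows.

\begin{enumerate}
\item Under controllability and nondegeneracy (Assumption \ref{ass}), a decay rate
is attainable by some team if and only if a convex positive real condition on a
single agent is feasible (Theorem \ref{th1}). Several inputs and incommensurate
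delays are allowed. The same condition decides whether consensus is achievable on
some network with edge-dependent gains (Theorem \ref{th3}).

\item The shortest delay determines whether there is a limit at all (Theorem
\ref{th2}). Suppose that Assumption \ref{ass} holds, that the shortest delay is zero,
and that its input matrix is not a linear combination of the others. Then every rate
is attainable, so the spectral assumption of \cite{zc} is not needed. If the shortest
delay is positive, an explicit inequality bounds the rate uniformly in $N$.

\item For a chain of $n$ integrators with one delay $\tau$, that inequality is
asymptotically sharp. The supremal team rate is $(\pi^{2}/2+o(1))/(n\tau)$ (Theorem
\ref{th4}), whereas one chain is limited to $(1.4457\ldots+o(1))/(n\tau)$.
\end{enumerate}

The main work is the sufficiency part of Theorem \ref{th1}. We regard the plant as a
transcendental curve in projective space and construct an algebraic hypersurface
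that misses the image of the right half-plane. The idea of producing hypersurfaces
that avoid a set from subharmonic weights and $\bar\partial$ estimates is due to Duval
and Sibony \cite{ds}; see also \cite{guedj}. We also use a weighted division formula
of the type introduced by Berndtsson \cite{berndtsson}, and the generalized Clifford
matrices of Backelin and Herzog \cite{bh}. The inequality in Theorem \ref{th2} is the
positivity condition of Krein's extension problem \cite{krein}. The proof establishes
existence and gives no useful estimate of $N$.

Section \ref{sec2} formulates the problem. Section \ref{sec3} derives the positive
real condition and Section \ref{sec4} proves that it is sufficient. Section
\ref{sec5} treats consensus, Section \ref{sec6} contains two examples, and Section
\ref{sec7} concludes. The lemmas are proved in the Appendix.

\textbf{Notation:} $\C_{+}$ is the closed right half-plane, $\bs=1+|s|$ and
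$s_{-}=\max\{0,-\re s\}$. A function is holomorphic on a closed set if it is
holomorphic on a neighborhood of it. The divided difference of an entire function is
$F[s,\zeta]=(F(s)-F(\zeta))/(s-\zeta)$, with $F[s,s]=F'(s)$. A \emph{form} is a
homogeneous polynomial with complex coefficients, and $[y]$ is the point of projective
space defined by $y\neq0$. The $e_{j}$ are the coordinate vectors, $\|\cdot\|$ is the
Euclidean norm, and $\hat g$ is the Laplace transform of $g$. Positive constants $C$
may change from line to line and do not depend on $s$ or on the degree $M$. We write
$F\asymp G$ if $C^{-1}G\leq F\leq CG$.

\section{\label{sec2}System Description and Problem Formulation}

In (\ref{sys}) let $A\in\R^{n\times n}$, let the $B_{i}\in\R^{n\times m}$ be nonzero,
and let $0\leq\tau_{1}<\cdots<\tau_{p}$ with $\tau_{p}>0$. Put
\[
B(s)=\sum_{i=1}^{p}\e^{-\tau_{i}s}B_{i},\qquad a(s)=\det(sI-A),\qquad
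G(s)=(sI-A)^{-1}B(s).
\]
We suppose that no column of $B(s)$ vanishes identically. For the $j$th input, let
$h_{j}$ be the largest $\tau_{i}$ with $B_{i}e_{j}\neq0$, and let $b_{j}$ be that
column $B_{i}e_{j}$. Set
\[
h=h_{1}+\cdots+h_{m}>0 .
\]
Thus $h=\tau_{p}$ for a single input. For large $|s|$ we have
\begin{equation}
\|G(s)e_{j}\|\leq C\e^{h_{j}s_{-}}/|s|. \label{Gbound}
\end{equation}

A team consists of $N$ copies of (\ref{sys}), with states $x_{k}$ and inputs $u_{k}$,
under the feedback
\begin{equation}
u_{k}(t)=\sum_{l=1}^{N}K_{kl}x_{l}(t),\qquad K=[K_{kl}]\in\R^{mN\times nN}.
\label{team}
\end{equation}
The closed loop is a retarded system with characteristic function
\begin{equation}
\chi(s)=\det\bigl(I_{N}\otimes(sI-A)-(I_{N}\otimes B(s))K\bigr)
=a(s)^{N}\det\bigl(I-K(I_{N}\otimes G(s))\bigr). \label{chi}
\end{equation}

\begin{definition}
A rate $\alpha\in\R$ is attainable by $N$ agents if, for some $K$, the function $\chi$
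has no zero in $\re s\geq-\alpha$. It is attainable if this holds for some $N$. The
suprema of these two sets of rates are denoted by $\alpha_{N}$ and $\alpha_{\infty}$.
\end{definition}

Exponential stabilization is the case $\alpha=0$. Our problem is to characterize the
attainable rates. Let $P$ be the diagonal $m\times m$ matrix with $P_{jj}=1$ if
$h_{j}=\tau_{p}$ and $P_{jj}=0$ otherwise.

\begin{assumption}
\label{ass}
(a) $\operatorname{rank}[sI-A,\ B(s)]=n$ for all $s\in\C$.

(b) The vectors $b_{1},\ldots,b_{m}$ are linearly independent.

(c) For all $s,\zeta\in\C$, we have $(sI-A)B[s,\zeta]\neq B(s)$, and the two matrices
$(sI-A)B_{p}$ and $B(s)P$ are linearly independent.
\end{assumption}

By the eigenvector test, (a) is controllability of $(A,\sum_{i}\e^{-A\tau_{i}}B_{i})$,
which is also assumed in \cite{zc}. Conditions (b) and (c) are what we call
nondegeneracy. They will ensure that the curve defined by the plant has no double
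point or cusp and avoids its own limit set.

\begin{lemma}
\label{lm1}Assumption \ref{ass} holds in each of the following cases.

(i) Conditions (a) and (b) hold, each input has only one delay, and $AB_{p}$ is not a
multiple of $B_{p}$. This includes every controllable plant with $p=1$,
$\operatorname{rank}B_{1}=m$ and $A\notin\R I$.

(ii) Condition (a) holds, $\operatorname{rank}B_{p}=m$, and the $2p$ matrices
$B_{1},\ldots,B_{p},AB_{1},\ldots,AB_{p}$ are linearly independent.

(iii) The delays are arbitrary, $n\geq\max\{5,m\}$, and $(A,B_{1},\ldots,B_{p})$ lies
outside a set of measure zero.
\end{lemma}

\begin{remark}
\label{shift}Replacing $(A,B_{i})$ by $(A+\alpha I,\e^{\alpha\tau_{i}}B_{i})$ replaces
$s$ by $s-\alpha$ in $a$, $B$, $G$ and $\chi$, and it preserves Assumption \ref{ass}.
In the proofs we may therefore take $\alpha=0$.
\end{remark}

\section{\label{sec3}A Positive Real Condition}

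By (\ref{chi}), the function $N^{-1}\log\chi$ differs from $\log a$ by a power series
in the entries of $G$. We keep this one structural fact and drop both $N$ and $K$.

\begin{definition}
System (\ref{sys}) satisfies $\mathrm{PR}(\alpha)$ if there is a scalar function
$\Lambda$, holomorphic near $0\in\C^{n\times m}$ with $\Lambda(0)=0$, such that
\begin{equation}
Z(s)=\frac{h}{2}+\tr(sI-A)^{-1}+\frac{\dd}{\dd s}\Lambda(G(s)), \label{Z}
\end{equation}
defined at first for large $\re s$, extends holomorphically to the half-plane
$\re s\geq-\alpha$ and has positive real part there.
\end{definition}

Since $Z$ is affine in $\Lambda$, the feasible $\Lambda$ form a convex set. By
(\ref{Gbound}) and the identity theorem, (\ref{Z}) remains valid for all large $|s|$
in the half-plane, and $Z=h/2+O(1/|s|)$ there. By the minimum principle, it is enough
to check positivity on the line $\re s=-\alpha$.

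\begin{proposition}
\label{pp1}If $\alpha$ is attainable, then $\mathrm{PR}(\alpha)$ holds. Assumption
\ref{ass} is not needed for this.
\end{proposition}

\begin{proof}
Let $\alpha=0$ and let $\chi$ have no zero in $\C_{+}$. Then $|\chi|\asymp\bs^{nN}$ on
$\C_{+}$. Hadamard's inequality and (\ref{Gbound}) give, for all $s$,
\[
|\chi(s)|\leq C\bs^{nN}\prod_{j=1}^{m}\bigl(1+\e^{h_{j}s_{-}}/\bs\bigr)^{N}.
\]
Hence $\Theta(s)=\e^{-Nhs}\chi(-s)/\chi(s)$ is holomorphic and bounded on $\C_{+}$, and
it tends to zero along the positive real axis. Since $\chi$ is real, $|\Theta|=1$ on
$\ii\R$. The Phragm\'en--Lindel\"of principle gives $|\Theta|<1$ for $\re s>0$. By
Hopf's lemma,
\[
0>\re\frac{\Theta'}{\Theta}=-Nh-2\re\frac{\chi'}{\chi}\quad\text{on }\ii\R .
\]
The choice $\Lambda(X)=N^{-1}\log\det(I-K(I_{N}\otimes X))$ gives
$Z=h/2+\chi'/(N\chi)$, which has the required properties.
\end{proof}

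\section{\label{sec4}Stabilization by Cooperative Memoryless Feedback}

\subsection{Derivation of the Feedback}

To reverse Proposition \ref{pp1}, we first join a few agents into a system with one
free input. That system defines a curve $\phi$. We then find a form $H$ such that
$H(\phi)$ has no zero in $\C_{+}$, and finally turn $H$ into a gain.

\begin{definition}
An entire map $\phi=(\phi_{0},\ldots,\phi_{d}):\C\to\C^{d+1}\setminus\{0\}$ is an
admissible curve of type $T$ if there are an integer $\nu\geq1$ and a number
$T_{0}\in[0,T)$ such that:

(C1) $s\mapsto[\phi(s)]$ is an injective immersion;

(C2) $s^{-\nu}\phi(s)=e_{0}+O(1/|s|)$ as $s\to\infty$ in every half-plane $\re s\geq c$;

(C3) $C^{-1}\e^{Ts_{-}}\leq\|\phi(s)\|\leq C\bs^{\nu}\e^{Ts_{-}}$ and
$|\phi_{0}(s)|\leq C\bs^{\nu}\e^{T_{0}s_{-}}$ for all $s$;

(C4) there is a vector $\ell$ of forms of a common degree with $\ell(\phi(s))\neq0$ for
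all $s$ and $\ell(\phi(s)/\|\phi(s)\|)\to0$ as $s\to\infty$ in $\C$.

\noindent We write $\tilde\phi=(\phi_{1},\ldots,\phi_{d})/\phi_{0}$.
\end{definition}

\begin{lemma}
\label{lm2}Let Assumption \ref{ass} hold and let $r=\max\{m,3\}$. There are
$K_{0}\in\C^{mr\times nr}$ and $v=(v_{1},\ldots,v_{r})\in(\C^{m})^{r}$, with the $v_{k}$
spanning $\C^{m}$, such that
\begin{equation}
\phi=\bigl(\det\Delta,\ (\operatorname{adj}\Delta)(I_{r}\otimes B(s))v\bigr),\qquad
\Delta(s)=I_{r}\otimes(sI-A)-(I_{r}\otimes B(s))K_{0}, \label{phi}
\end{equation}
is an admissible curve of type $rh$.
\end{lemma}

\begin{lemma}
\label{lm3}Let $\phi$ be an admissible curve for which $\ell$ is linear, and let
$\eta,D>0$. Suppose that, for all large $M$, the entire function $g_{M}$ satisfies
$|g_{M}|\leq(\eta\|\phi\|)^{M}$ on $|s|\geq D$. Then for all large $M$ there is a form
$H_{M}$ of degree $M$ with
\[
|g_{M}-H_{M}(\phi)|\leq(2\eta\|\phi\|)^{M}\quad\text{on }\ii\R .
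\]
\end{lemma}

\begin{lemma}
\label{lm4}\cite{bh} Let $H$ be a form of positive degree on $\C^{d+1}$ with
$H(e_{0})\neq0$. There are complex square matrices $K_{1},\ldots,K_{d}$ such that
$y_{0}I-\sum_{j}y_{j}K_{j}$ is invertible whenever $H(y)\neq0$.
\end{lemma}

The next proposition is the central step. It uses H\"ormander's estimate
\cite[Theorem 4.4.2]{hormander}: if $\varphi$ is subharmonic on $\C$ and
$\int|\psi|^{2}\e^{-\varphi}<\infty$, then $\bar\partial w=\psi$ has a solution with
\begin{equation}
\int|w|^{2}\e^{-\varphi}(1+|s|^{2})^{-2}\leq\int|\psi|^{2}\e^{-\varphi}, \label{hor}
\end{equation}
the integrals being taken with respect to area.

\begin{proposition}
\label{pp2}Let $\phi$ be an admissible curve of type $T$. Let $f$ be holomorphic and
zero-free on $\C_{+}$, with $\re(f'/f)>-T/2$ on $\ii\R$. Suppose that
$f=\phi_{0}\e^{\Lambda(\tilde\phi)}$ for large $|s|$ in $\C_{+}$, where $\Lambda$ is
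holomorphic near $0\in\C^{d}$. Then there is a form $H$ of positive degree such that
$H(e_{0})\neq0$ and $H(\phi)$ has no zero in $\C_{+}$.
\end{proposition}

\begin{proof}
Let $d_{0}$ be the degree of $\ell$. Replace $\phi$ by the vector of all its monomials
of degree $d_{0}$, with $\phi_{0}^{d_{0}}$ first, and replace $(f,\nu,T,T_{0})$ by
$(f^{d_{0}},d_{0}\nu,d_{0}T,d_{0}T_{0})$. The hypotheses are preserved, so we may assume
that $\ell$ is linear. We shall approximate $f^{M}$ by a form of degree $M$ in $\phi$.
Throughout, $M$ is large.

\emph{Step 1: an entire approximation of type less than $TM$.}
By (C2), $f$ extends without zeros to a half-plane $\re s\geq-3\varepsilon$, in which
$|f|\asymp\|\phi\|\asymp\bs^{\nu}$ and $f'/f\to0$ at infinity. Choose
$\varepsilon,\kappa>0$ so small that
\[
\sigma:=T-2\kappa>T_{0},\qquad \re(f'/f)\geq-\sigma/2+\kappa\quad\text{for }
-3\varepsilon\leq\re s\leq\varepsilon .
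\]
In this strip the harmonic function $V=\log|f|+\frac{\sigma}{2}\re s$ has horizontal
derivative at least $\kappa$. Let $s^{\ast}=-2\varepsilon-\bar s$, and define
\[
U(s)=-\frac{\sigma}{2}\re s+
\begin{cases}
V(s), & \re s\geq-\varepsilon,\\
V(s^{\ast}), & \re s\leq-\varepsilon .
\end{cases}
\]
In the strip the second term equals $\max\{V(s),V(s^{\ast})\}$, and $U$ is harmonic off
the line $\re s=-\varepsilon$. So $U$ is subharmonic on $\C$. Moreover,
\begin{equation}
U\leq\nu\log\bs+\sigma s_{-}+C\ \text{ on }\C,\qquad
U\geq\log|f|+2\kappa\varepsilon\ \text{ for }-3\varepsilon\leq\re s\leq-2\varepsilon .
\label{U}
\end{equation}

Let $\rho$ be a smooth function of $\re s$ with values in $[0,1]$, equal to $0$ for
$\re s\leq-3\varepsilon$ and to $1$ for $\re s\geq-2\varepsilon$. Apply (\ref{hor}) with
$\psi=f^{M}\bar\partial\rho$ and $\varphi=2MU+\log(1+|s|^{2})$. By (\ref{U}),
\[
\int|w|^{2}\e^{-2MU}(1+|s|^{2})^{-3}\leq C\e^{-4\kappa\varepsilon M}.
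\]
The function $F=\rho f^{M}-w$ is entire. Since $|\rho f^{M}|\leq\e^{MU}$, its norm with
the same weight is bounded uniformly in $M$. On a disc of radius $\varepsilon$ centered
on $\ii\R$, the function $w/f^{M}$ is holomorphic and $U=\log|f|$. The mean value
inequality, applied to $F$ on unit discs and to $w/f^{M}$ on these small discs, gives
\begin{equation}
|F|\leq C^{M}\bs^{\nu M+3}\e^{\sigma Ms_{-}}\ \text{ on }\C,\qquad
|F-f^{M}|\leq C\bs^{3}\e^{-2\kappa\varepsilon M}|f|^{M}\ \text{ on }\ii\R . \label{F}
\end{equation}

\emph{Step 2: a form that matches $f^{M}$ at high frequencies.}
Fix $\delta\in(0,1/2)$ with $T_{0}+\delta T<\sigma$ and
$8^{\delta}<\e^{2\kappa\varepsilon}$, and let $k=\lceil\delta M\rceil$. Let $\Pi$ be the
sum of the terms of degree less than $k$ in the Taylor series of $\e^{M\Lambda}$.
Cauchy's estimates give $|\Pi(y)|\leq C^{M}(1+\|y\|)^{k}$ for all $y$, and
$|\e^{M\Lambda(y)}-\Pi(y)|\leq C^{M}\|y\|^{k}$ in a fixed ball about $0$. The function
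$Q=\phi_{0}^{M}\Pi(\tilde\phi)$ is a form of degree $M$ in $\phi$, and
$|Q|\leq C^{M}|\phi_{0}|^{M-k}\|\phi\|^{k}$. By (C3) and (C2),
\begin{equation}
|Q|\leq C^{M}\bs^{\nu M}\e^{\sigma Ms_{-}}\ \text{ on }\C,\qquad
|f^{M}-Q|\leq C_{0}^{M}\bs^{-k}|f|^{M}\ \text{ on }\ii\R \label{Q}
\end{equation}
for some constant $C_{0}$. On a bounded part of $\ii\R$, the second estimate follows
from the first.

\emph{Step 3: the remainder.}
Let $q=\lceil(\nu+2)/\delta\rceil$. Fix $\theta>0$ such that $q\theta\leq\kappa$,
$8q\theta<1$ and $C_{0}(8q\theta)^{\delta}<1$. Define the entire functions
\[
\omega(s)=\Bigl(\frac{1-\e^{-\theta s}}{\theta s}\Bigr)^{q},\qquad
\mu=\sum_{j=k}^{2k}\binom{2k}{j}\omega^{j}(1-\omega)^{2k-j},\qquad g_{M}=\mu\,(F-Q).
\]
The binomial theorem gives
\[
|\mu|\leq\bigl(4|\omega|(1+|\omega|)\bigr)^{k},\qquad
|1-\mu|\leq\bigl(4|1-\omega|(1+|\omega|)\bigr)^{k}.
\]
On $\C$ we have $|\omega|\leq C\bs^{-q}\e^{q\theta s_{-}}$. On $\ii\R$ we also have
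$|\omega|\leq1$ and $|1-\omega|\leq q\theta|s|$, because $\omega$ is the Laplace
transform of a probability density on $[0,q\theta]$. So on $\ii\R$,
$|\mu|\leq C8^{k}\bs^{-3}$ and $|1-\mu|\leq(8q\theta|s|)^{k}$. Now
\[
f^{M}-Q-g_{M}=(1-\mu)(f^{M}-Q)+\mu\,(f^{M}-F),
\]
and (\ref{F}) and (\ref{Q}) yield
\begin{equation}
\sup_{\ii\R}\frac{|f^{M}-Q-g_{M}|}{|f|^{M}}\leq
C_{0}^{M}(8q\theta)^{k}+C8^{k}\e^{-2\kappa\varepsilon M}\longrightarrow0 . \label{err}
\end{equation}

Since $qk\geq(\nu+2)M$ and $2k\leq M$, we have
$|\mu|\leq C^{M}\bs^{-(\nu+2)M}\e^{\kappa Ms_{-}}$ on $\C$. As $\sigma+\kappa<T$, the
bounds (\ref{F}), (\ref{Q}) and (C3) give
\[
|g_{M}|\leq\bigl(C\|\phi\|/\bs\bigr)^{M}\quad\text{on }\C .
\]
Thus Lemma \ref{lm3} applies for every $\eta>0$, with $D=C/\eta$. Choose $\eta$ so that
$2\eta\|\phi\|\leq|f|/2$ on $\ii\R$, and let $H$ be the sum of $H_{M}$ and the form that
defines $Q$. By (\ref{err}), $|H(\phi)/f^{M}-1|\leq1/2$ on $\ii\R$ for large $M$. The
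quotient $H(\phi)/f^{M}$ is holomorphic on $\C_{+}$ and tends to
$H(e_{0})\e^{-M\Lambda(0)}$ at infinity. By the maximum principle the same inequality
holds on $\C_{+}$ and at infinity, which proves the claim.
\end{proof}

\subsection{The Attainable Decay Rates}

\begin{theorem}
\label{th1}Let Assumption \ref{ass} hold and let $\alpha\in\R$. Then $\alpha$ is
attainable by a finite team under the memoryless feedback (\ref{team}) if and only if
$\mathrm{PR}(\alpha)$ holds.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{pp1}. For sufficiency let $\alpha=0$. Exponentiating a
suitable primitive of $Z-h/2$ gives a zero-free holomorphic function $f$ on $\C_{+}$
with $\re(f'/f)>-h/2$ and $f=a\,\e^{\Lambda(G)}$ for large $|s|$.

Take $\phi$ from Lemma \ref{lm2}. Then $\phi_{0}=a^{r}\det(I-(I_{r}\otimes G)K_{0})$ and
$\tilde\phi=\Psi(G)$, where
\[
\Psi(X)=\bigl(I-(I_{r}\otimes X)K_{0}\bigr)^{-1}(I_{r}\otimes X)v .
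\]
The derivative of $\Psi$ at $0$ is $X\mapsto(Xv_{1},\ldots,Xv_{r})$, which is injective.
So $\Psi$ has a holomorphic left inverse near $0$, and
$r\Lambda(X)-\log\det(I-(I_{r}\otimes X)K_{0})=\Lambda_{1}(\Psi(X))$ for some
$\Lambda_{1}$ holomorphic near $0$. This means that
$f^{r}=\phi_{0}\e^{\Lambda_{1}(\tilde\phi)}$ for large $|s|$. Proposition \ref{pp2}
therefore applies to $f^{r}$, with $T=rh$. By Lemma \ref{lm4} there are matrices
$K_{1},\ldots,K_{nr}$, of some size $N_{1}\times N_{1}$, such that
\[
\chi_{1}(s)=\det\Bigl(\phi_{0}(s)I-\sum_{j=1}^{nr}\phi_{j}(s)K_{j}\Bigr)
\]
has no zero in $\C_{+}$.

Form $N_{1}$ groups of $r$ agents, and let $\xi^{k}\in\C^{nr}$ be the joint state of
group $k$. Give that group the joint input
\[
K_{0}\xi^{k}(t)+v\sum_{l=1}^{N_{1}}\sum_{j=1}^{nr}(K_{j})_{kl}\,\xi_{j}^{l}(t).
\]
This is a feedback (\ref{team}) with a complex gain $K_{c}$. As in (\ref{chi}), its
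characteristic function is
$\phi_{0}^{N_{1}}\det(I-\sum_{j}\tilde\phi_{j}K_{j})=\chi_{1}$. For $N=2rN_{1}$ agents,
the real gain
\[
K=\begin{bmatrix}\re K_{c}&-\operatorname{Im}K_{c}\\
\operatorname{Im}K_{c}&\re K_{c}\end{bmatrix}
\]
has characteristic function $\chi_{1}(s)\overline{\chi_{1}(\bar s)}$, which has no zero
in $\C_{+}$.
\end{proof}

The longest delay of each input enters (\ref{Z}) through the favorable term $h/2$. The
shortest delay determines how much of $Z$ is out of the reach of $\Lambda$. This leads
to the following alternative.

\begin{theorem}
\label{th2}(a) Let Assumption \ref{ass} hold, let $\tau_{1}=0$, and let
$B_{1}\notin\operatorname{span}\{B_{2},\ldots,B_{p}\}$. Then every rate is attainable.

(b) Let $\tau_{1}>0$; Assumption \ref{ass} is not required. If $\alpha$ is attainable,
then every nonzero real $g\in L^{2}[0,\tau_{1}]$ satisfies
\begin{equation}
h\int_{0}^{\tau_{1}}g(t)^{2}\dd t+\int_{0}^{\tau_{1}}\!\!\int_{0}^{\tau_{1}}
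\tr\e^{(A+\alpha I)|t-t'|}\,g(t)g(t')\,\dd t\,\dd t'>0 . \label{krein}
\end{equation}
In particular, $\alpha_{\infty}<\infty$.
\end{theorem}

\begin{proof}
(a) Choose a linear functional $\lambda$ on $\C^{n\times m}$ with $\lambda(B_{1})=1$ and
$\lambda(B_{i})=0$ for $i\geq2$. Applying it to $(sI-A)G=B(s)$ gives $1/s=\sigma(G(s))$,
where $\sigma(X)=\lambda(X)/(1+\lambda(AX))$. For $\beta>\alpha$ put
\[
\Lambda(X)=n\log\bigl(1+\beta\sigma(X)\bigr)-\log\det\bigl(I-\sigma(X)A\bigr).
\]
Then $a\,\e^{\Lambda(G)}=(s+\beta)^{n}$, so $Z=h/2+n/(s+\beta)$. Hence
$\mathrm{PR}(\alpha)$ holds, and Theorem \ref{th1} applies.

(b) To prove (\ref{krein}) take $\alpha=0$, and let $Z$ be given by Proposition
\ref{pp1}. The function $Z-h/2$ is in the Hardy space $H^{2}$, so it equals $\hat\psi$
for some $\psi\in L^{2}(0,\infty)$. For large $\re s$, the last term of (\ref{Z}) is
$O(\e^{-\tau_{1}\re s}/|s|)$. By the Paley--Wiener theorem its inverse transform vanishes
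on $(0,\tau_{1})$, so $\psi(t)=\tr\e^{At}$ there. By Parseval's identity, the left side
of (\ref{krein}) equals
\[
\frac1\pi\int_{\R}\re Z(\ii\omega)\,|\hat g(\ii\omega)|^{2}\dd\omega>0 .
\]

Finally, choose $t_{0}\in(0,\tau_{1}/4]$ with $\tr\e^{At}\geq1/2$ on $[0,4t_{0}]$. Let
$g$ equal $1$ on $[0,t_{0}]$, $-1$ on $[3t_{0},4t_{0}]$, and $0$ elsewhere. For
$\alpha\geq0$, the left side of (\ref{krein}) is at most
$C\e^{\alpha t_{0}}-t_{0}^{2}\e^{2\alpha t_{0}}$, with $C$ independent of $\alpha$. This
is negative for large $\alpha$.
\end{proof}

\begin{remark}
For the inverted pendulum $\ddot y(t)=y(t)+u(t-\tau)$, take $\alpha=0$ and
$g(t)=\sinh(t-\tau/2)$. Then (\ref{krein}) becomes $\sinh\tau<2\tau$. So no team of
pendulums can be balanced by (\ref{team}) when $\tau\geq2.178$.
\end{remark}

\section{\label{sec5}Applications to the Consensus of Multi-Agent Systems}

\subsection{Protocols and Networks}

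Let at least two copies of (\ref{sys}) communicate over a directed graph, and let
$\mathcal{N}_{k}$ be the set of agents heard by agent $k$. We consider the memoryless
protocols
\begin{equation}
u_{k}(t)=\sum_{l\in\mathcal{N}_{k}}F_{kl}\bigl(x_{l}(t)-x_{k}(t)\bigr),\qquad
F_{kl}\in\R^{m\times n}. \label{protocol}
\end{equation}
The TPPF protocol of \cite{zc} is of this kind, with all $F_{kl}$ proportional to one
matrix. Consensus at rate $\alpha\geq0$ means that
$\e^{\alpha t}(x_{k}(t)-x_{l}(t))\to0$ for all $k,l$ and all initial functions.

An \emph{$N$-team network} consists of a root agent and any finite sequence of teams of
$N$ agents. The members of a team hear one another. They also all hear one parent agent,
which is the root or a member of an earlier team. Each agent thus hears at most $N$
others, however large the network is.

\subsection{Consensus by Memoryless Protocols}

\begin{theorem}
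\label{th3}Let Assumption \ref{ass} hold and let $\alpha\geq0$. The following are
equivalent.

(i) Some protocol (\ref{protocol}) on some network achieves consensus at rate $\alpha$.

(ii) $\mathrm{PR}(\alpha)$ holds.

(iii) There is an $N$ such that every $N$-team network has a protocol (\ref{protocol})
that achieves consensus at rate $\alpha$.

\noindent Under the hypotheses of Theorem \ref{th2}(a), these statements hold for every
$\alpha\geq0$.
\end{theorem}

\begin{proof}
Assume (i). The differences $x_{k}-x_{1}$, $k\geq2$, are copies of (\ref{sys}) with
inputs $u_{k}-u_{1}$. These inputs are constant linear functions of the differences. A
characteristic root of this team in $\re s\geq-\alpha$ would give a solution that
violates consensus at rate $\alpha$. So Proposition \ref{pp1} gives (ii).

Assume (ii), and take $N$ and $K$ from Theorem \ref{th1}. Give the root, with state
$x_{0}$, the input zero. In a team with parent $\pi$, set
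\[
u_{k}=\sum_{l}K_{kl}(x_{l}-x_{\pi})
=\sum_{l}K_{kl}\bigl((x_{l}-x_{k})-(x_{\pi}-x_{k})\bigr),
\]
where $l$ runs over the team. This has the form (\ref{protocol}). The errors
$x_{k}-x_{0}$ satisfy a block triangular retarded system, each diagonal block of which
has the characteristic function (\ref{chi}). This proves (iii), which clearly implies (i).
\end{proof}

\section{\label{sec6}Two Illustrative Examples}

\subsection{A Plant with an Undelayed Input Term}

The example of \cite{zc} has $\tau_{1}=0$, $\tau_{2}=\pi/2$ and
\[
A=\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&0&0&1\\0&0&-1&0\end{bmatrix},\qquad
B_{1}=-e_{2},\qquad B_{2}=-e_{4}.
\]
The best rates reported there are $0.113$ for TPF and $0.278$ for TPPF. The plant is
controllable, and $AB_{1}=-e_{1}$, $AB_{2}=-e_{3}$. Lemma \ref{lm1}(ii) and Theorem
\ref{th2}(a) give $\alpha_{\infty}=\infty$.

In contrast, $\alpha_{1}<\infty$. To see this, put $w=s^{2}+1$ and $z=\e^{-\tau_{2}s}$.
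The characteristic functions of one agent are
\[
w(c_{0}w+k_{1})+z(k_{1}+k_{2}w),
\]
with $c_{0}=1$ and polynomials $k_{1},k_{2}$ of degree at most one. Suppose that a
sequence of gains had rates tending to infinity. Normalize $(c_{0},k_{1},k_{2})$ and pass
to a nonzero limit. The limit function is not identically zero, so it has no zeros by
Hurwitz's theorem. By Hadamard's factorization it is then a nonzero constant or a nonzero
multiple of $z$. The first case is impossible, since $w$ divides the undelayed part. In
the second case $c_{0}=0$ and $k_{1}=0$, so $k_{2}w$ would be a nonzero constant, which is
also impossible.

For $\lambda>\alpha_{1}$, the exponentially unstable plant
$(A+\lambda I,B_{1},\e^{\lambda\tau_{2}}B_{2})$ therefore has no stabilizing memoryless
gain. Yet finitely many copies of it can be stabilized together at any prescribed rate.

\subsection{A Chain of Integrators}

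Consider $y^{(n)}(t)=u(t-\tau)$. By the criterion for real-rooted plants \cite{bbin},
$\tau\alpha_{1}$ is the smallest zero of the Laguerre polynomial $L_{n}$. Hence
$n\tau\alpha_{1}\to j_{0}^{2}/4=1.4457\ldots$, where $j_{0}$ is the first positive zero of
the Bessel function $J_{0}$. We use this fact only for comparison.

\begin{theorem}
\label{th4}For the chain of $n$ integrators with input delay $\tau$,
$\lim_{n\to\infty}n\tau\alpha_{\infty}=\pi^{2}/2$.
\end{theorem}

\begin{proof}
By scaling, let $\tau=1$. Then $h=1$, $\tr\e^{At}=n$ and
$G=\e^{-s}(s^{-n},\ldots,s^{-1})^{\mathrm T}$. Assumption \ref{ass} holds for $n\geq2$.
Fix $c>0$ and let $\alpha=c/n$.

For $g(t)=\cos\pi t$ we have $\int_{0}^{1}g=0$ and
$\iint|t-t'|g(t)g(t')=-1/\pi^{2}$. So the left side of (\ref{krein}) is
$1/2-c/\pi^{2}+O(1/n)$. If $c>\pi^{2}/2$, then $\alpha$ is not attainable for large $n$.

Now let $c<\pi^{2}/2$. We first construct a real function $\psi$ on $[0,\infty)$ and a
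number $\gamma>0$, both independent of $n$, such that
\begin{equation}
\psi(t)=ct\ \text{ on }[0,1),\qquad 1+2\re\hat\psi\geq\gamma\ \text{ on }\ii\R .
\label{psi}
\end{equation}
Choose $L>1$ with $\beta=2cL^{2}/\pi^{2}<1$. Let $S$ be the $2L$-periodic function equal
to $|t|$ on $[-L,L]$, and let $\delta_{t}$ be the unit mass at $t$. As distributions,
\[
cS+\beta\sum_{j\in\mathbf{Z}}(-1)^{j}\delta_{jL}
=\frac{cL}{2}+\frac{4cL}{\pi^{2}}\sum_{j=1,3,5,\ldots}\Bigl(1-\frac1{j^{2}}\Bigr)
\cos\frac{j\pi t}{L}.
\]
All coefficients on the right are nonnegative. Multiply by $\e^{-\theta|t|}$ and remove
the atom $\beta\delta_{0}$. The result is a finite even measure whose Fourier transform is
at least $-\beta$. Convolution with a Gaussian probability density preserves this bound.
If $\theta>0$ and the width of the Gaussian are small, the resulting function is as close
as we wish to $c|t|$ in $L^{1}[-1,1]$. A small $L^{1}$ perturbation of its restriction to
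$[0,\infty)$ gives (\ref{psi}) with $\gamma=(1-\beta)/2$. By density we can also arrange
that $\psi$ has compact support and that, on each $[k,k+1)$ with $k\geq1$, the function
$\psi(t)/t$ is a polynomial with zeros of order at least $k$ at $k$ and at $k+1$.

Let $\varepsilon=\gamma/2$, $b=(c+\varepsilon)/n$ and
\[
F(t)=n\frac{1-\e^{-bt}}{t}=n\int_{0}^{b}\e^{-\lambda t}\dd\lambda,\qquad
\text{so that }\ |F^{(j)}(t)|\leq(c+\varepsilon)b^{j}\ \text{ for }t\geq0 .
\]
Take $n$ so large that $b\leq1$. Let $F_{k}$ be the Hermite interpolant of degree at most
$2k-1$ that matches $F,\ldots,F^{(k-1)}$ at $k$ and $k+1$. On $[k,k+1]$,
\begin{equation}
|F-F_{k}|\leq(c+\varepsilon)b^{2k}/(2k)!\,, \label{herm}
\end{equation}
and Newton's interpolation formula gives
$|F_{k}^{(j)}|\leq(c+\varepsilon)\sum_{i\geq j}1/(i-j)!=(c+\varepsilon)\e$ for all $j$.

Define $g=0$ on $[0,1)$ and $g(t)=F_{k}(t)-\psi(t)/t$ on $[k,k+1)$. For large $n$, the
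$k$th piece has degree less than $nk$ for every $k\geq1$. The jumps $\gamma_{kj}$ of
$g^{(j)}$ at $k$ are uniformly bounded, and they vanish for $j\leq k-2$. Hence, for large
$\re s$,
\[
\hat g(s)=\sum_{k\geq1}\ \sum_{j=k-1}^{nk-1}\gamma_{kj}\,\e^{-ks}s^{-j-1}.
\]
Since $k\leq j+1\leq nk$, each $\e^{-ks}s^{-j-1}$ is a monomial of degree $k$ in the
entries of $G$. So $\hat g=\Lambda(G)$ for a power series $\Lambda$ that converges in the
unit ball.

For this $\Lambda$, the function $Z(s-\alpha)-1/2$ is the Laplace transform of
\[
\e^{\alpha t}\bigl(n-tg(t)\bigr)=n\e^{-\varepsilon t/n}+\psi(t)+R_{n}(t).
\]
Here $R_{n}(t)=\varepsilon t+O(1/n)$ on $[0,1)$, and
$R_{n}=(\e^{\alpha t}-1)\psi+t\e^{\alpha t}(F-F_{k})$ on $[k,k+1)$. By (\ref{herm}),
$\hat R_{n}$ is entire and $\|R_{n}\|_{L^{1}}\to\varepsilon/2$. Thus $Z$ is holomorphic on
$\re s>-b$. The transform of $n\e^{-\varepsilon t/n}$ has positive real part on $\ii\R$,
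so for large $n$,
\[
2\re Z\geq\gamma-2\|R_{n}\|_{L^{1}}>0\quad\text{on }\re s=-\alpha .
\]
By Theorem \ref{th1}, $\alpha$ is attainable.
\end{proof}

For long chains, cooperation thus multiplies the supremal rate by a factor that tends to
$2\pi^{2}/j_{0}^{2}\approx3.41$.

\section{\label{sec7}Conclusion}

For controllable, nondegenerate linear systems with multiple input delays, the decay rates
attainable by finite teams under memoryless feedback are characterized by a convex positive
real condition on one agent. An independent undelayed input term makes every rate
attainable. A positive shortest delay imposes a limit that does not depend on the size of
the team, and this limit was found asymptotically for integrator chains. The same criterion
governs consensus when the network and its edge gains may be chosen. We have not estimated
the size of the team or the robustness of its gain, and we have not treated degenerate
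plants or an arbitrarily prescribed graph.

\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{lm1}}

(i) Here $B(s)P=\e^{-\tau_{p}s}B_{p}$. After right multiplication by $P$, a failure of
either part of (c) would make $AB_{p}$ a multiple of $B_{p}$. If $p=1$ and
$AB_{1}=\lambda B_{1}$, then controllability forces $B_{1}$ to have rank $n$, so
$A=\lambda I$.

(ii) Here $P=I$, (b) holds, and $B(s)\neq0$ for all $s$. Let $\mathcal{B}$ be the complex
span of the $B_{i}$. If $X$ and $(sI-A)X$ both lie in $\mathcal{B}$, then $X=0$. Taking
$X=B[s,\zeta]$ and $X=B_{p}$ gives (c).

(iii) Condition (a) and $\operatorname{rank}B_{p}=m$ hold off the zero set of a nonzero real
analytic function. Then $P=I$ and (b) holds, and it suffices to verify (c) for the first
column $\beta(s)=B(s)e_{1}$. If $\beta$ has a zero, then $B_{1}e_{1}$ lies in a smooth image
of $\R^{2}$ determined by $B_{2},\ldots,B_{p}$. So for almost all $B_{i}$ it has none. Fix
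such $B_{i}$. A failure of (c) then gives $Ax=y$ with $x\neq0$, where, for some
$s,\zeta\in\C$,
\[
(x,y)=\bigl(\beta[s,\zeta],\ s\beta[s,\zeta]-\beta(s)\bigr)\quad\text{or}\quad
(x,y)=\bigl(b_{1},\ sb_{1}-\zeta\beta(s)\bigr).
\]
The real or the imaginary part of $Ax=y$ locally expresses one column of $A$ as a smooth
function of the other columns and four real parameters. As $n\geq5$, such $A$ form a null
set. Fubini's theorem completes the proof.

\subsection*{A2. Proof of Lemma \ref{lm2}}

\emph{The curve of one agent.} By Assumption \ref{ass}(a),
\[
\Gamma(s)=\{(u,x):(sI-A)x=B(s)u\}
\]
is an $m$-dimensional subspace of $\C^{m+n}$ that depends holomorphically on $s$. For large
$|s|$ it has the basis $(e_{j},G(s)e_{j})$, $j=1,\ldots,m$.

Let $s\to\infty$ along a sequence. After passing to a subsequence, either $\re s$ is bounded
below and $G\to0$, or $\re s\to-\infty$ and
\begin{equation}
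G(s)e_{j}=s^{-1}\e^{-h_{j}s}\bigl(b_{j}+o(1)\bigr). \label{asym}
\end{equation}
We may also assume that $s^{-1}\e^{-h_{j}s}\to z_{j}\in\C\cup\{\infty\}$. In both cases, the
line through $(e_{j},Ge_{j})$ tends to the line through $(e_{j},z_{j}b_{j})$, read as
$(0,b_{j})$ if $z_{j}=\infty$. By Assumption \ref{ass}(b) these $m$ lines are independent for
every $z$. Call their span $\Gamma_{z}$.

The limit $z$ obeys two restrictions: $z_{j}$ depends only on $h_{j}$, and
$z_{j}\notin\{0,\infty\}$ for at most one value of $h_{j}$. Let $\Sigma$ be the set of all
$\Gamma_{z}$ with these restrictions. It is a finite union of holomorphic images of the
projective line, and $\Gamma(\C)\cup\Sigma$ is compact in the Grassmannian. An equality
$\Gamma(s)=\Gamma_{z}\in\Sigma$ would make $(sI-A)B_{p}$ and $B(s)P$ dependent. So by
Assumption \ref{ass}(c),
\begin{equation}
\Gamma(s)\neq\Gamma'\quad\text{whenever }\Gamma'\in\Sigma\ \text{ or }\
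\Gamma'=\{(u,B[s,\zeta]u):u\in\C^{m}\}\text{ for some }\zeta\in\C . \label{pairs}
\end{equation}

Write $\vol X=\det(XX^{\mathrm H})^{1/2}$, which is the norm of the vector of maximal minors
of a wide matrix $X$. Put $w(s)=\vol[-B(s),\ sI-A]>0$. For large $|s|$, $w$ is $|a|$ times
the volume spanned by the vectors $(e_{j},Ge_{j})$. Their limiting directions are
independent, so $w\asymp|a|\prod_{j}(1+\|Ge_{j}\|)$ for large $|s|$. By (\ref{asym}),
$1+\|Ge_{j}\|\geq C^{-1}\e^{h_{j}s_{-}}/|s|$ there. With (\ref{Gbound}) and $m\leq n$ we
obtain
\begin{equation}
C^{-1}\e^{hs_{-}}\leq w(s)\leq C\bs^{n}\e^{hs_{-}}\quad\text{on }\C . \label{w}
\end{equation}

\emph{Closing all loops but one.} We claim that almost every linear map
$L:(\C^{m+n})^{r}\to\C^{mr-1}$ has these two properties:

(L1) $L$ is surjective on $\Gamma^{r}$ for every $\Gamma\in\Gamma(\C)\cup\Sigma$;

(L2) $L$ is injective on $(\Gamma(s)\cap\Gamma')^{r}$ for every pair in (\ref{pairs}).

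\noindent For a fixed $\Gamma$, a failure of (L1) is a rank drop of an $(mr-1)\times mr$
matrix. This has complex codimension $2$, while $\Gamma$ depends on one complex parameter.
The pairs in (\ref{pairs}) depend holomorphically on two complex parameters. Locally in these
parameters, $\Gamma(s)\cap\Gamma'$ lies in a holomorphically varying hyperplane $Y$ of
$\Gamma(s)$, cut out by one defining equation of $\Gamma'$. The maps $L$ that are not
injective on $Y^{r}$ have codimension at least $(mr-1)-(m-1)r+1=r\geq3$. In both cases the
exceptional $L$ lie in countably many images of manifolds of smaller dimension, which proves
the claim.

Select one scalar input of the first agent with $h_{j}=\tau_{p}$, and call it $\upsilon$. For
almost every $L$, the equation $L(u,x)=0$ can be solved for the other $mr-1$ inputs. Then
$\ker L$ is the range of the injective map
\[
E(\upsilon,x)=(v\upsilon+K_{0}x,\ x),
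\]
where $v$ has entry $1$ and $K_{0}$ has a zero row at the selected input. Since $r\geq m$, the
blocks $v_{k}$ span $\C^{m}$ for almost every $L$. Fix an $L$ with all these properties.

Let $\mathcal{M}(s)=[-I_{r}\otimes B(s),\ I_{r}\otimes(sI-A)]$, whose kernel is
$\Gamma(s)^{r}$. The entries of the vector $\phi$ in (\ref{phi}) are, up to sign, the maximal
minors of $\mathcal{M}E=[-(I_{r}\otimes B(s))v,\ \Delta]$, and $\mathcal{M}E\phi=0$. By (L1),
$\mathcal{M}E$ has full row rank. Thus $\phi(s)\neq0$, and $E\phi(s)$ spans
$\Gamma(s)^{r}\cap\ker L$.

\emph{Verification of (C1).} Let $(u_{k},x_{k})$ be the components of $E\phi(s)$. If
$[\phi(s)]=[\phi(\zeta)]$ with $s\neq\zeta$, subtracting the equations of $\Gamma(s)$ and
$\Gamma(\zeta)$ gives $x_{k}=B[s,\zeta]u_{k}$ for all $k$. If $\phi'(s)$ is a multiple of
$\phi(s)$, differentiating $\mathcal{M}E\phi=0$ gives the same with $\zeta=s$. Both contradict
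(L2).

\emph{Verification of (C2) and (C3).} Condition (C2) holds with $\nu=nr$, since $G=O(1/|s|)$ in
every right half-plane. The ratio $\vol(\mathcal{M}E)/\vol\mathcal{M}$ depends only on
$\Gamma(s)$ and is a continuous function on the Grassmannian. By (L1) it is positive on the
compact set $\Gamma(\C)\cup\Sigma$. Hence $\|\phi\|\asymp w^{r}$, and (\ref{w}) gives the
bounds on $\|\phi\|$ with $T=rh$. In $\phi_{0}=a^{r}\det(I-K_{0}(I_{r}\otimes G))$, the row and
column of the selected input can be deleted, because that row of $K_{0}$ is zero. Hadamard's
inequality and (\ref{Gbound}) then give the bound on $\phi_{0}$ with $T_{0}=rh-\tau_{p}$.

\emph{Verification of (C4).} By (L1), the map that sends $\Gamma$ to the line
$E^{-1}(\Gamma^{r})$ is holomorphic near $\Gamma(\C)\cup\Sigma$. The image of $\Sigma$ is a
finite union of holomorphic images of the projective line, so it is a projective algebraic
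set. It contains every limit point of $[\phi(s)]$ as $s\to\infty$, and by (L2) it contains no
point $[\phi(s)]$. Take for $\ell$ finitely many forms of a common degree that define this set.

\subsection*{A3. Proof of Lemma \ref{lm3}}

Write $\ell_{j}(s)$ for $\ell_{j}(\phi(s))$, $j=1,\ldots,J$, omitting components that vanish
identically. By (C2) and (C4), $\ell(e_{0})=0$. Hence
\begin{equation}
\|\ell(s)\|\leq C\|\phi(s)\|/\bs\quad\text{on }\ii\R . \label{ell}
\end{equation}
In the estimates below, $s\in\ii\R$ and $|\zeta|\leq D+1$.

\emph{Approximation of divided differences.} By (C4), the set
$\{|\ell_{j}|\geq c\|\phi\|\}\subset\C$ is compact for each $c>0$. Together with (C1), this shows
that $\phi/\ell_{j}$ is a proper holomorphic embedding of $\{\ell_{j}\neq0\}$ in $\C^{d+1}$. By
Cartan's extension theorem \cite[Section 7.4]{hormander}, a holomorphic function on a closed
complex submanifold of $\C^{d+1}$ extends to an entire function. So there is an entire $S_{j}$
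such that $S_{j}\circ(\phi/\ell_{j})$ is the identity on $\{\ell_{j}\neq0\}$.

Fix $i$ and $j$. Expand $\phi_{i}[S_{j}(y),\zeta]=\sum_{l\geq0}R_{l}(y,\zeta)$, where $R_{l}$ is a
form of degree $l$ in $y$. For each $\varepsilon\in(0,1)$, Cauchy's estimates give
$|R_{l}(y,\zeta)|\leq C_{\varepsilon}(\varepsilon\|y\|/2)^{l}$. Define the form of degree $k$
\[
Q_{ijk}(y,\zeta)=\sum_{l\leq k}\ell_{j}(y)^{k-l}R_{l}(y,\zeta).
\]
We claim that for $k\geq\nu$, with a new $C_{\varepsilon}$ independent of $k$,
\begin{equation}
\bigl|\ell_{j}(s)^{k}\phi_{i}[s,\zeta]-Q_{ijk}(\phi(s),\zeta)\bigr|\leq
C_{\varepsilon}\bigl(\varepsilon\|\phi(s)\|\bigr)^{k}. \label{super}
\end{equation}
If $|\ell_{j}(s)|\geq\varepsilon\|\phi(s)\|$, the difference is
$\sum_{l>k}\ell_{j}(s)^{k-l}R_{l}(\phi(s),\zeta)$, and (\ref{super}) follows by summing a
geometric series. Otherwise each of the two terms obeys the bound. For $Q_{ijk}$ this is again a
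geometric series. For the first term it holds because
$|\ell_{j}(s)^{\nu}\phi_{i}[s,\zeta]|\leq C\|\phi(s)\|^{\nu}$, by (\ref{ell}) and
$|\phi_{i}[s,\zeta]|\leq C\bs^{\nu}$.

\emph{A division formula.} Put
\[
w_{1}=\frac{\phi(\zeta)^{\mathrm H}\phi(s)}{\|\phi(\zeta)\|^{2}},\qquad
w_{2}=\frac{\ell(\zeta)^{\mathrm H}\ell(s)}{\|\ell(\zeta)\|^{2}} .
\]
With $t=\|\phi(s)\|/\|\phi(\zeta)\|$, we have $|w_{1}|\leq t$ and $|w_{2}|\leq C_{1}t/\bs$, where
$C_{1}\geq1$ depends on $D$. Fix $\beta\in(0,1/J)$ with $C_{1}^{J\beta}<2$. Let
$k=\lceil\beta M\rceil$ and
\[
W(s,\zeta)=w_{1}^{M-Jk}w_{2}^{Jk+1}.
\]
Then $W(s,s)=1$. Since $t\leq C\bs^{\nu}$, we also have $|W|\leq CC_{1}^{Jk}t^{M}$ for large $M$.

Let $\rho$ be smooth with values in $[0,1]$, equal to $1$ on $|\zeta|\leq D$ and to $0$ on
$|\zeta|\geq D+1$. The Cauchy--Pompeiu formula for
$\zeta\mapsto\rho(\zeta)g_{M}(\zeta)W(s,\zeta)$ gives
\begin{equation}
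g_{M}(s)=(1-\rho(s))g_{M}(s)+\frac1\pi\int\frac{g_{M}W\,\bar\partial\rho}{s-\zeta}
+\frac1\pi\int\rho\,g_{M}\frac{\bar\partial_{\zeta}W}{s-\zeta}, \label{cp}
\end{equation}
where the integrals are area integrals in $\zeta$. The first two terms involve $g_{M}$ only at
points of modulus at least $D$. Their sum is at most $CC_{1}^{Jk}(\eta\|\phi(s)\|)^{M}$, which is
$o(1)(2\eta\|\phi(s)\|)^{M}$ uniformly on $\ii\R$.

For the third term, write $w_{l}=c_{l}(\zeta)^{\mathrm T}\phi(s)$ for $l=1,2$. Here $c_{l}$ is
smooth and $c_{l}(\zeta)^{\mathrm T}\phi(\zeta)=1$. Since $\phi$ is holomorphic,
$(\bar\partial c_{l})^{\mathrm T}\phi(\zeta)=0$, and therefore
\[
\frac{\bar\partial_{\zeta}w_{l}}{s-\zeta}=(\bar\partial c_{l})^{\mathrm T}\phi[s,\zeta].
\]
Differentiate $W$. Expand the remaining factors $w_{1}$ in the components of $\phi(s)$, and the
remaining factors $w_{2}$ in those of $\ell(s)$. At least $Jk$ factors $w_{2}$ remain, so every
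resulting monomial contains some $\ell_{j}(s)^{k}$. Thus $\bar\partial_{\zeta}W/(s-\zeta)$ is a sum
of at most $C^{M}$ terms
\[
c(\zeta)\,\Pi(\phi(s))\,\ell_{j}(s)^{k}\phi_{i}[s,\zeta].
\]
In each of them $c$ is continuous with $|c|\leq C^{M}$, and $\Pi$ is a form of degree $M-k$ with
$|\Pi(y)|\leq C^{M}\|y\|^{M-k}$.

Replace each $\ell_{j}(s)^{k}\phi_{i}[s,\zeta]$ by $Q_{ijk}(\phi(s),\zeta)$. The third term of
(\ref{cp}) then becomes $H_{M}(\phi(s))$ for a form $H_{M}$ of degree $M$. By the maximum
principle, $|g_{M}|\leq C^{M}$ on $|\zeta|\leq D+1$. By (\ref{super}), the replacement changes the
term by at most $C_{\varepsilon}C_{2}^{M}\varepsilon^{k}\|\phi(s)\|^{M}$, where $C_{2}$ does not
depend on $\varepsilon$. Choosing $\varepsilon$ with $C_{2}\varepsilon^{\beta}<\eta$ completes the
proof.

\subsection*{A4. Proof of Lemma \ref{lm4}}

We include the short argument for completeness. Let $M$ be the degree of $H$. The $M$th powers of
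linear forms span the forms of degree $M$, so $H=\sum_{i=1}^{q}\lambda_{i}^{M}$ with linear forms
$\lambda_{i}$. Let $\omega=\e^{2\pi\ii/M}$, and let $X,Y$ be the $M\times M$ clock and shift
matrices, so that $X^{M}=Y^{M}=I$ and $XY=\omega YX$. The matrices
\[
\Omega_{i}=X^{\otimes(i-1)}\otimes Y\otimes I_{M}^{\otimes(q-i)}
\]
satisfy $\Omega_{i}^{M}=I$ and $\Omega_{j}\Omega_{i}=\omega\Omega_{i}\Omega_{j}$ for $i<j$. If
$VU=\omega UV$, then $(U+V)^{M}=U^{M}+V^{M}$, because the intermediate Gaussian binomial
coefficients vanish at $\omega$. By induction on $q$, the pencil
$\sum_{i}\lambda_{i}(y)\Omega_{i}=\sum_{j=0}^{d}y_{j}L_{j}$ has $M$th power $H(y)I$. In particular
$L_{0}$ is invertible, and $K_{j}=-L_{0}^{-1}L_{j}$ are the required matrices.

\end{document}
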